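# ON LEVELLING AND THE LIMITS OF LINEAR PROGRAMMING BOUNDS FOR THE RANDOM QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, how good a lower bound a linear program of given size can provide for the random Koopmans–Beckmann problem of size $n$. The symmetric flows and distances are drawn independently from two fixed nonconstant distributions on $[0,1]$. The constraints of the program are arbitrary but must not depend on the data. With high probability, $n^{o(\ln n)}$ inequalities improve on the Gilmore–Lawler bound by only $o(n^2)$. With $n^s$ inequalities, where $4\le s\le n^c$ for a small absolute constant $c$, the least attainable gap has order $n^2\min\{1,\sqrt{\ln n/s}\}$. This order is attained by a higher-order form of the levelling algorithm of Assad and Xu, a monotone and convergent dual ascent that solves only linear assignment problems.

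quadratic assignment problem \* dual ascent \* extended formulations \* probabilistic analysis

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times m$ matrix. We study the problem

$$\text{(QP):}\qquad \text{Min}\ \ z(x)=x^TAx\quad\text{s.t.}\quad x\in S\subseteq\{0,1\}^m$$

under the two assumptions of Assad and Xu [4].

**Assumption 1.** Every $x\in S$ has exactly $K$ ones, where $K\ge2$.

**Assumption 2.** Linear functions can be minimized efficiently over $S$.

The levelling algorithm of [4] raises the Gilmore–Lawler bound $GLB$ by adjusting one multiplier per variable. For the quadratic assignment problem (QAP), the gains reported there become very small as the size grows: at $n=20$ the bound moves from 2057 to 2071, against a value of 2570. Later work built much larger linear programs [1, 2] on the formulation of Frieze and Yadegar [15]. How large must a linear program be to do substantially better than $GLB$, and can levelling keep pace with the best program of each size?

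We answer both questions for the QAP with independent random flows and distances, and for programs whose constraints do not depend on the data. Theorem 3 shows that $n^{o(\ln n)}$ inequalities gain only $o(n^2)$ over $GLB$. For entries uniform on $[0,1]$, such a program proves at most $2/3+o(1)$ of the optimal value. Beyond that size, and up to $n^{n^c}$ inequalities, no program has a gap of smaller order than a higher-order levelling bound that we introduce in Section 2.

The asymptotic behaviour of the optimum and the weakness of $GLB$ on random data are known [9, 22]. Dyer, Frieze and McDiarmid [12] analysed one particular relaxation under random costs. An additive error $\varepsilon n^2$ is known to be attainable by enumeration in quasi-polynomial time [3] and by the Sherali–Adams hierarchy [28]. Our upper bound obtains it from a dual ascent, by replacing the symmetry constraints of that hierarchy with the stationarity equations of a Markov chain.

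Lower bounds for arbitrary linear programs begin with Yannakakis [27]. The results of [10, 19, 20, 23], and those of [5] for the QAP, concern specially constructed instances or inequalities. Random instances are treated in [8] for constraint satisfaction and in [13, 16] for optimization on the sphere. We know of no earlier result of this kind for the random QAP.

Our proof borrows the decomposition of [17, 20] and the pseudo-calibration of [7, 8], which starts from a model with a planted solution. For the QAP a planted solution can be found in polynomial time, at least for Gaussian data [11], so we cannot rely on its being hard to detect. The Appendix modifies the construction in two ways to deal with this.

## 2. Development of the higher-order bounds

Fix an integer $r\ge1$. A *state* is a tuple $I=(i_1,\dots,i_r)$, with repetitions allowed, for which

$$S_I=\{x\in S\mid x_{i_1}=\dots=x_{i_r}=1\}$$

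is nonempty. Write $I[l\to j]$ for $I$ with its $l$th entry replaced by $j$. Give each state a multiplier $u_I$, and put

$$f_I(u)=\min_{x\in S_I}\ \frac1r\sum_{l=1}^r\sum_{j=1}^m\big(a_{i_lj}+u_{I[l\to j]}-u_I\big)x_j. \tag{1}$$

If $I[l\to j]$ is not a state, then $x_j=0$ throughout $S_I$ and the term is omitted. Each subproblem (1) is linear, so Assumption 2 applies once the entries of $I$ are given large negative costs. For $r=1$ these are the subproblems of [4]. Define

$$LB_r(u)=K\min_I f_I(u),\qquad LB_r^*=\sup_u LB_r(u).$$

**Proposition 1.** *$LB_r^*$ is a lower bound for (QP). It equals the value of the linear program*

$$\begin{aligned}\text{Min}\quad&\frac Kr\sum_{I,l,j}a_{i_lj}\,y_{Ij}\\ \text{s.t.}\quad&v\ge0,\quad\sum_Iv_I=1,\quad y_I\in v_I\operatorname{conv}S_I\quad\text{for all }I,\\ &\frac1{rK}\sum_{(I,l,j):\,I[l\to j]=J}y_{Ij}=v_J\quad\text{for all }J.\end{aligned}\tag{2}$$

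**Proof.** Relaxing the last equations with multipliers $K^2u_J$ gives the value $LB_r(u)$, so the second claim is linear programming duality. For $x\in S$, set $v_I=K^{-r}$ if $x\in S_I$ and $v_I=0$ otherwise, and set $y_I=v_Ix$. This point is feasible and has cost $z(x)$. □

The bound comes from a Markov decision process. In state $I$ a controller chooses $x\in S_I$ and pays $(rK)^{-1}\sum_{l,j}a_{i_lj}x_j$. The next state is $I[l\to j]$, where $l$ is uniform on $\{1,\dots,r\}$ and $j$ is independent and uniform on the support of $x$. By (1), the Bellman operator of this process is

$$T(u)=u+f(u)/K. \tag{3}$$

Hence $T$ is concave, preserves order, and commutes with the addition of constants. Moreover $u^t=T^t(0)$ is the least expected cost of $t$ steps.

**Theorem 1.** *Let $A$ be symmetric with entries in $[0,1]$, and let $z_c$ be the minimum of $z$ over $\operatorname{conv}S$. Put $\delta_r=1/r+\sqrt{\ln m/(2r-1)}$. For every $N\ge1$, the average $\bar u$ of $u^0,\dots,u^{N-1}$ satisfies*

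$$LB_r(\bar u)\ge z_c-K^2(\delta_r+2r/N).$$

*In particular, $LB_r^*\ge z_c-K^2\delta_r$.*

**Proof.** Fix any starting state and policy. At step $t$, let $\hat p_t$ be the empirical distribution of the entries of the state, and let $p_t=x/K$ for the chosen $x$. The step costs $\hat p_t^TAp_t$. Define

$$\bar p_0=p_0,\qquad\bar p_{t+1}=(1-1/r)\bar p_t+p_t/r.$$

Then $K\bar p_t\in\operatorname{conv}S$. Expanding $z(\bar p_{t+1})$ and using $z(p_t-\bar p_t)\le2$ gives

$$\bar p_t^TAp_t\ge\frac{z_c}{K^2}+\frac r2\big(z(\bar p_{t+1})-z(\bar p_t)\big)-\frac1r. \tag{4}$$

With $\mathbf 1_j$ denoting a unit vector, we also have

$$\hat p_{t+1}-\bar p_{t+1}=\Big(1-\frac1r\Big)(\hat p_t-\bar p_t)+\frac1r\big[(\mathbf 1_j-p_t)-(\mathbf 1_{i_l}-\hat p_t)\big].$$

Given the past, each coordinate of $A$ times the bracket is a sum of two independent centred variables, each with range at most 1. Thus each coordinate of $A(\bar p_t-\hat p_t)$ is an initial term, at most $(1-1/r)^t$, plus a sum $Z$ of martingale differences. Hoeffding's lemma gives $\mathbb E\exp(aZ)\le\exp\big(a^2/(4(2r-1))\big)$ for all real $a$. Bounding the largest of the $m$ coordinates in the usual way,

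$$\mathbb E\,(\bar p_t-\hat p_t)^TAp_t\le(1-1/r)^t+\sqrt{\ln m/(2r-1)}. \tag{5}$$

Subtract (5) from the expectation of (4) and sum over $t<N$. Since $0\le z(\bar p_t)\le1$, every component of $u^N$ is at least $N(z_c/K^2-\delta_r)-2r$. Concavity gives $T(\bar u)\ge\bar u+u^N/N$, and (3) finishes the proof. □

## 3. The levelling algorithm of order r

The algorithm iterates (3).

*Step 0.* Start from $t=0$ and $u^0=0$.

*Step 1.* Compute $f_I(u^t)$ for every state $I$.

*Step 2.* Record the bound $LB_r(u^t)$ and the spread $\phi^t=\max_If_I(u^t)-\min_If_I(u^t)$.

*Step 3.* Set $u^{t+1}=u^t+f(u^t)/K$, increase $t$, and repeat from Step 1.

For $r=1$ this is the iteration of [4], where the reported bound is $PB(u)=\min_{x\in S}\sum_if_i(u)x_i$. That paper proves monotonicity and leaves convergence open, and later accounts describe the method as convergent [25]. Convergence at every order follows from standard results once (3) is recognized as value iteration.

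Call $I$ and $I[l\to j]$ *adjacent* if some $x\in S_I$ has $x_j=1$. The same $x$ shows that this relation is symmetric.

**Theorem 2.** *For every matrix $A$, the bounds $LB_r(u^t)$ are non-decreasing and converge to $LB_r^*$. The error is $O(t^{-1/2})$, with a constant depending on the instance and on $r$. If the adjacency graph is connected, then $\phi^t\to0$. For $r=1$ we also have $PB(u^t)\to\sup_uPB(u)=LB_1^*$.*

For the QAP with $n\ge3$ and $r=1$, the graph is connected. Without connectivity $\phi^t$ need not tend to 0: take two solutions with disjoint supports and different costs.

**Proof of Theorem 2.** For a constant $a$, the inequality $T(u)\ge u+a$ implies $T^2(u)\ge T(u)+a$. This gives monotonicity.

The operator $T$ acts separately on each component of the graph. On a component the process is communicating, so there are a vector $u^*$ and a constant $g$ with $T(u^*)=u^*+g$ there [24, Chs. 8–9].

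Under every action the state stays unchanged with probability $1/K$. Hence $T=K^{-1}\mathrm{id}+(1-K^{-1})T'$, where $T'$ is nonexpansive in the maximum norm. The vectors $u^t-tg$ are therefore averaged iterates of the nonexpansive map $T'-gK/(K-1)$. This map fixes $u^*$ and so preserves every ball around $u^*$.

Baillon and Bruck [6] proved that, for a nonexpansive self-map of a bounded convex set in a normed space, successive averaged iterates with a fixed weight in $(0,1)$ differ by $O(t^{-1/2})$. Thus $f_I(u^t)=Kg+O(t^{-1/2})$ on the component.

Conversely, for any $u$ we have $f_I(u)\le Kg$ at a state of the component that maximizes $u_I-u_I^*$. So $LB_r^*$ is the least of the numbers $K^2g$, and the first three claims follow. The last follows from $LB_1(u)\le PB(u)\le LB_1(T(u))$, whose second inequality is shown in the proof of [4, Theorem 2]. □

## 4. Application to the QAP

For the QAP, $S$ is the set of $n\times n$ permutation matrices, $m=n^2$ and $K=n$. Every subproblem is a linear assignment problem. Program (2) can be written with equations and the at most $n^{2r+2}$ inequalities $y_{Ij}\ge0$. Let $OPT$ denote the optimal value.

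**Corollary 1.** *For every QAP with $n\ge3$ and a symmetric cost matrix with entries in $[0,1]$,*

$$OPT-LB_r^*\le3n^2\sqrt{\ln n/r}+O(n^{3/2}\ln n).$$

**Proof.** By Theorem 1 it suffices to round a doubly stochastic $y$ at a cost of $O(n^{3/2}\ln n)$. We follow the idea of [3]. Write $y$ as a convex combination of at most $n^2$ permutation matrices, and consider two terms $ax+a'x'$.

By changing at most $2\sqrt n$ rows of $x'$, we can make every alternating cycle of $x$ and $x'$ involve at most $\lceil\sqrt n\rceil$ rows. This changes $z(y)$ by $O(a'n^{3/2})$. Next, independently on each cycle, follow $x$ with probability $a/(a+a')$ and $x'$ otherwise. Give the resulting permutation the weight $a+a'$. The mean of $y$ is unchanged, and the expectation of $z(y)$ rises by at most $(a+a')n\lceil\sqrt n\rceil$.

Merging the terms in pairs takes $O(\ln n)$ rounds, each of total weight at most 1. □

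We now compare levelling with all other linear programs. A *relaxation of size $R$* consists of a polyhedron $Q$ and a point $Y^\pi\in Q$ for each permutation $\pi$. The polyhedron may lie in any dimension and is defined by at most $R$ inequalities and any number of equations. Both $Q$ and the points depend only on $n$.

Each instance is represented by an affine function taking the value $z(\pi)$ at $Y^\pi$, and $LP$ denotes the infimum of this function on $Q$. This is the model of [10, 20]. It includes (2), the programs of [1, 2, 15], and these programs strengthened by any fixed family of cuts, counted in the size.

Our instances have the Koopmans–Beckmann form

$$z(\pi)=\sum_{i\ne j}F_{ij}D_{\pi(i)\pi(j)},\qquad F_{ij}=F(\xi_{ij}),\quad D_{pq}=D(\eta_{pq}).$$

The variables $\xi_{ij}=\xi_{ji}$ and $\eta_{pq}=\eta_{qp}$ are independent and uniform on $[0,1]$. The fixed functions $F,D:[0,1]\to[0,1]$ are non-decreasing and non-increasing, respectively. This covers any two distributions on $[0,1]$, including, after scaling, those of Taillard's uniform instances [26]. Put

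$$\mu=\int F\int D,\qquad\gamma=\int FD,\qquad\Delta=\int\big|F-F(\tfrac12)\big|\int\big|D-D(\tfrac12)\big|.$$

We assume that neither distribution is a point mass, that is, $\Delta>0$.

With probability $1-O(n^{-2})$,

$$OPT=\mu n^2+O(n^{3/2}\sqrt{\ln n}),\qquad GLB=\gamma n^2+O(n^{3/2}\sqrt{\ln n}). \tag{6}$$

The first estimate is Hoeffding's inequality with a union bound over permutations. For the second, each Gilmore–Lawler subproblem is the scalar product of two oppositely sorted rows. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical quantile functions of all rows are within $O(\sqrt{\ln n/n})$ of $F$ or $D$ in $L^1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large in terms of $F$ and $D$, let $1\le s\le n^c$, and fix any relaxation of size at most $n^s$. With probability at least $1-1/n$,*

*(a) $LP\le GLB+O(n^{2-c/s})$;*

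*(b) $LP\le OPT-c\,\Delta\,n^2\min\{1,\sqrt{\ln n/s}\}$.*

**Corollary 2.** *In this random model the following hold with high probability.*

*(i) Any relaxation of size $n^{o(\ln n)}$ has $LP\le GLB+o(n^2)$. For uniform entries, $LP/OPT\le2/3+o(1)$.*

*(ii) For $4\le s\le n^c$, the least gap $OPT-LP$ attainable by a relaxation of size $n^s$ has order $n^2\min\{1,\sqrt{\ln n/s}\}$. Levelling of order $r=\lfloor s/2\rfloor-1$ attains this order.*

Part (i) uses $\gamma=1/6$ and $\mu=1/4$. Part (ii) combines (b) with Corollary 1 and $LB_r^*\ge0$. Since Corollary 1 holds for all instances with symmetric costs in $[0,1]$, the same order describes the worst case over that class.

To prove Theorem 3 we construct a signed weight on permutations. It favours cheap pairs of assignments, yet gives almost nonnegative weight to every slack of the relaxation.

A *placement* is a pair $e=(i,p)$ of a facility and a location, which we call its *vertices*. Two placements are *compatible* if they have no common vertex. Put

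$$d=\lceil400s\rceil,\qquad\epsilon=10^{-4},\qquad\rho=1-n^{-1/200},\qquad\lambda=\rho(1-1/n).$$

For compatible $e=(i,p)$ and $e'=(j,q)$, define $w(e,e')$ from $\xi_{ij}$ and $\eta_{pq}$ in one of two ways.

*Case A.* Divide $[0,1]$ into $L=\lfloor n^{\epsilon/d}\rfloor$ equal intervals. Let $w=L$ if $\xi_{ij}$ and $\eta_{pq}$ lie in the same interval, and $w=0$ otherwise.

*Case B.* Let $\chi(e,e')=\operatorname{sgn}(\xi_{ij}-\frac12)\operatorname{sgn}(\eta_{pq}-\frac12)$ and $w=1+\chi\tanh\theta$. Here $\theta=\min\{1,\sqrt{c_0\ln n/d}\}$, and $c_0$ is a small absolute constant.

In both cases $w$ has mean 1 in either variable when the other is fixed. Below, $E$ denotes the average over a uniform permutation $\pi$, regarded as a set of placements.

**Proposition 2.** *Let $n$ and $s$ be as in Theorem 3, and fix at most $n^s$ functions $g$ from permutations to $[0,1]$. In either case, with probability $1-O(n^{-2})$ over the instance, there is a real function $\nu$ on permutations such that*

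$$E[\nu g]\ge-n^{-d/100}\quad\text{for each given }g, \tag{7}$$

$$E\nu=1+O(n^{-1/20}),\qquad E[\nu\mid e,e'\in\pi]=1+\lambda^2\big(w(e,e')-1\big)+O(n^{-1/20}) \tag{8}$$

*for all compatible $e,e'$.*

The proof is in the Appendix.

**Proof of Theorem 3.** Let $g_k(\pi)$ be the slack of the $k$th inequality at $Y^\pi$. Discard those that vanish identically, and scale the others to have maximum 1. These functions do not depend on the instance, so Proposition 2 applies to them.

Suppose $LP\ge0$. By duality, $z(\pi)-LP=\sum_k\alpha_kg_k(\pi)$ with $\alpha_k\ge0$. Evaluating at a point where $g_k=1$ shows that $\alpha_k\le n^2$. By (7),

$$E[\nu z]\ge LP\cdot E\nu-n^{2+s-d/100}\ge LP\cdot E\nu-1/n.$$

On the other hand,

$$E[\nu z]=\frac1{n(n-1)}\sum_{i\ne j,\ p\ne q}F_{ij}D_{pq}\,E[\nu\mid(i,p),(j,q)\in\pi].$$

Let $\bar w=\iint F(\xi)D(\eta)\,w\,d\xi\,d\eta$. By the bounded differences inequality, with probability $1-O(n^{-2})$ the averages of $F_{ij}D_{pq}$ and of $F_{ij}D_{pq}w$ are within $n^{-1/2}$ of $\mu$ and $\bar w$. Hence (8) gives

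$$LP\le n^2\big[(1-\lambda^2)\mu+\lambda^2\bar w+O(n^{-1/20})\big]. \tag{9}$$

This also holds trivially when $LP<0$.

In Case A, $|\bar w-\gamma|\le1/L$, because the oscillations of $F$ on the $L$ intervals sum to at most 1. Since $1/L\le2n^{-\epsilon/d}$, (9) and (6) give (a).

In Case B, $\bar w=\mu-\Delta\tanh\theta$. Since $s\le n^c$, the error terms in (9) and (6) are $o(\theta n^2)$, which gives (b). □

## 5. Conclusions

On the random QAP, the Gilmore–Lawler bound is asymptotically as strong as any data-independent linear relaxation of size $n^{o(\ln n)}$. A gap of $\varepsilon n^2$, for small fixed $\varepsilon$, requires size $n^{\Theta(\varepsilon^{-2}\ln n)}$. Levelling achieves this size, up to the constant in the exponent, with linear subproblems and no step size to choose.

Theorem 3 does not cover semidefinite programs, constraints that depend on the data, or a fixed distance matrix such as the grids in the tests of [4]. We have not optimized the constants, and the order of the gap for $s>n^c$ is not determined here.

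## Appendix

We prove Proposition 2. The constants $c_0$ and then $c$ are taken sufficiently small, and $n$ is large. In particular, each of the finitely many polynomials in $d\ln n$ that occur below is at most $n^{1/1000}$.

A *matching* is a set of pairwise compatible placements. Two matchings are *compatible* if they have no common vertex. Let $x_e$ be the indicator of $e\in\pi$, and for a matching $\tau$ put

$$y_\tau=\prod_{e\in\tau}(x_e-1/n).$$

### A.1. Decomposing the slacks

A *piece* is a pair $(\sigma,P)$, where $\sigma$ is a matching with $|\sigma|\le120d$ and $P$ is a distribution on the permutations containing $\sigma$. We require two properties:

- $P[\tau\subseteq\pi]\le n^{-0.95|\tau|}$ for every matching $\tau$ with $\tau\cap\sigma=\emptyset$;
- $P$ has density at most $n^{3d}$ relative to the uniform distribution on the permutations containing $\sigma$.

For $|\sigma|\le2$, that uniform distribution is itself a piece. The next lemma is the greedy decomposition of [17, 20], in the form used for permutations in [21].

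**Lemma 1.** *Every $g$ with values in $[0,1]$ is a sum $g_0+\sum_{j\ge1}g_j$ of nonnegative functions with $Eg_0\le n^{-3d}$. Each other $g_j$ is proportional to $P_j$ for a piece $(\sigma_j,P_j)$. The $\sigma_j$ are distinct, and $\sum_{|\sigma_j|>d/2}Eg_j\le n^{-d/80}$.*

**Proof.** Let $g'$ be the current remainder, initially $g$. While $Eg'>n^{-3d}$, choose a matching $\sigma$ maximizing $n^{0.95|\sigma|}E[g'1_{\sigma\subseteq\pi}]$, and split off $g'1_{\sigma\subseteq\pi}$. No $\sigma$ can be chosen twice.

Maximality gives the first property of a piece. Since $E1_{\sigma\subseteq\pi}\le(3/n)^{|\sigma|}$, it also gives

$$Eg'\le n^{0.95|\sigma|}E[g'1_{\sigma\subseteq\pi}]\le n^{0.95|\sigma|}E1_{\sigma\subseteq\pi}\le n^{-|\sigma|/40}.$$

Thus $|\sigma|\le120d$. The density is at most $E1_{\sigma\subseteq\pi}/E[g'1_{\sigma\subseteq\pi}]\le1/Eg'$. Finally, the first time that $|\sigma|>d/2$, the whole remainder has mean at most $n^{-d/80}$. □

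Lemma 2 is a weak inequality of the type proved in [18]. We give a direct proof of the form we need.

**Lemma 2.** *For every piece and $1\le v\le d$,*

$$\sum_{|\tau|=v,\ \tau\cap\sigma=\emptyset}(E_Py_\tau)^2\le n^{-2v/5}.$$

**Proof.** Expanding $\prod_{e\in\tau}(x_e+1/n)$ gives $|E_Py_\tau|\le(2n^{-0.95})^v\le n^{-0.94v}$. So it suffices to show that $E_PG\le n^{0.54v}$ for every signed sum $G=\sum_\tau\pm y_\tau$.

Take an even $\ell$ between $3d\ln n$ and $3d\ln n+2$. Hölder's inequality gives $E_PG\le3\|G\|_\ell$, where the norm refers to a uniform permutation containing $\sigma$.

Put $n'=n-|\sigma|$. For $e\notin\sigma$, the factor $x_e-1/n$ equals $-1/n$ if $e$ is incompatible with $\sigma$. Otherwise it equals $(x_e-1/n')+(1/n'-1/n)$. The absolute values of all these constants sum to at most $3|\sigma|\le360d$. Hence $G=\sum_{j=0}^v(360d)^{v-j}G_j$, where

$$G_j=\sum_{\tau}b(\tau)\prod_{e\in\tau}(x_e-1/n'),\qquad|b(\tau)|\le1,$$

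and the sum runs over matchings of size $j$ compatible with $\sigma$.

For $j\ge1$, group the terms by their set $V$ of facilities, so that $G_j=\sum_VG_V$. Regard $G_V$ as a function of locations $p_i$, $i\in V$, chosen from the $n'$ free locations and not necessarily distinct. It is bounded by $2^j$ and has mean zero in each argument.

Consider a product $G_{V_1}\cdots G_{V_\ell}$. Put $N=\ell j$ and $J=\bigcup_aV_a$. Let $u$ be the number of facilities lying in exactly one $V_a$, so that $2|J|-N\le u\le N$. Draw the $p_i$, $i\in J$, independently and uniformly. They are distinct with probability at least $1/2$, and the indicator of this event is

$$\det\big(1[p_i=p_{i'}]\big)_{i,i'\in J}=\sum_{\kappa\in\operatorname{Sym}(J)}\operatorname{sgn}(\kappa)\,1[p_i=p_{\kappa(i)}\text{ for all }i].$$

A permutation $\kappa$ that fixes one of those $u$ facilities contributes zero to the expectation of the product. Any other $\kappa$ has $|J|-a$ cycles for some $a\ge u/2$. There are at most $(N^2/2)^a$ such permutations, and the event attached to each has probability $(n')^{-a}$. So the expectation of the product, given distinctness, has absolute value at most

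$$4\cdot2^N(N^2/n')^{u/2}\le4(2N)^N(n')^{N/2-|J|}.$$

At most $(n')^{|J|}N^N$ products have a given value of $|J|$. Summing over them gives $\|G_j\|_\ell\le(16N^2\sqrt n)^j$. Hence $3\|G\|_\ell\le n^{0.54v}$. □

### A.2. The weight function

In Case B, put $w_a=\exp(a\theta\chi)/\cosh(a\theta)$, so that $w=w_1$, and let $k=700$. For compatible matchings $\Gamma$ and $\beta$, define

$$W_\Gamma(\beta)=\prod_{\{e,e'\}\subseteq\beta}w(e,e')\prod_{e\in\beta,\ e'\in\Gamma}w_k(e,e')\prod_{\{e,e'\}\subseteq\Gamma}w_{k^2}(e,e').$$

In Case A only $\Gamma=\emptyset$ is used, here and in all sums below. Write $W=W_\emptyset$, and set

$$\Phi_\Gamma(\tau)=\sum_{\beta\subseteq\tau}(-1)^{|\tau\setminus\beta|}W_\Gamma(\beta),\qquad\nu=\sum_{|\Gamma|\le d}n^{-4|\Gamma|}\sum_{|\tau|\le d}\rho^{|\tau|}\Phi_\Gamma(\tau)\,y_\tau, \tag{10}$$

where $\tau$ runs over matchings compatible with $\Gamma$.

To motivate (10), note that $\sum_{\tau\subseteq\pi}\Phi_\emptyset(\tau)=W(\pi)$ is the likelihood of a model in which $\pi$ is planted. Pseudo-calibration would simply truncate this sum. Our first change replaces $x_e$ by $x_e-1/n$, which makes Lemma 2 available. This creates negative terms, which are large when some placement happens to interact very favourably with the fixed part of a piece. Our second change adds the terms with $\Gamma\ne\emptyset$. They have little total weight, but they dominate the negative terms in exactly that situation.

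For given $\Gamma$ and $\beta$, and $e$ compatible with both, put

$$h(e)=\prod_{e'\in\beta}w(e,e')\prod_{e'\in\Gamma}w_k(e,e'),\qquad M(\Gamma,\beta)=\max_\Pi\prod_{e\in\Pi}n^{-1/100}h(e).$$

The maximum is over matchings $\Pi$ compatible with $\Gamma\cup\beta$ and of size at most $d$. The empty matching is included, so $M\ge1$.

**Lemma 3.** *With probability at least $1-n^{-2}$, the following hold for all compatible $\Gamma,\beta$ with $|\beta|\le d$.*

*(i) If $|\Gamma|\le2d$, then $W_\Gamma(\beta)\le n^{\epsilon(|\Gamma|+|\beta|)}$.*

*(ii) If $|\Gamma|\le d$, then $M(\Gamma,\beta)\le n^{3\epsilon d}$. Moreover, if $\Pi$ attains this maximum, then*

$$M(\Gamma,\beta)\,W_\Gamma(\beta)\le n^{-6|\Pi|}\,W_{\Gamma\cup\Pi}(\beta).$$

**Proof.** In Case A we have $L^d\le n^\epsilon$. This gives (i), and it also gives $M=1$ and $\Pi=\emptyset$.

In Case B, let $\chi(\tau)$ be the sum of $\chi$ over the pairs in a matching $\tau$. Its terms are independent signs. By Hoeffding's inequality and a union bound, with the stated probability $|\chi(\tau)|\le3|\tau|^{3/2}\sqrt{\ln n}$ for every $\tau$. Hence

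$$\theta|\chi(\tau)|\le3\sqrt{3c_0}\,|\tau|\ln n\qquad\text{for }|\tau|\le3d. \tag{11}$$

The sum of $\chi$ between compatible matchings $\tau$ and $\tau'$ is $\chi(\tau\cup\tau')-\chi(\tau)-\chi(\tau')$. Since $w_a\le\exp(a\theta\chi)$, part (i) and the bound on $M$ follow for small $c_0$.

For $a\in\{1,k\}$ we have $w_{ka}\ge w_a^k/\cosh(k^2\theta)$. Therefore

$$\frac{W_{\Gamma\cup\Pi}(\beta)}{W_\Gamma(\beta)}\ge\Big(\prod_{e\in\Pi}h(e)\Big)^k\,\frac{\exp(k^2\theta\chi(\Pi))}{\cosh(k^2\theta)^{3d|\Pi|}}.$$

The first factor equals $M^kn^{7|\Pi|}$. The second is at least $n^{-|\Pi|}$, by (11) and $\theta^2d\le c_0\ln n$. □

For $\tau$ compatible with $\Gamma\cup\beta$, define

$$\Psi(\tau)=\sum_{\tau'\subseteq\tau}(-1)^{|\tau\setminus\tau'|}\,W(\tau')\prod_{e\in\tau'}h(e).$$

**Lemma 4.** *Fix compatible $\Gamma,\beta$ and $v\ge1$ with $|\Gamma|\le d$ and $|\beta|+v\le d$. Fix real numbers $b(\tau)$, indexed by the matchings of size $v$ compatible with $\Gamma\cup\beta$. Except with probability $n^{-260d}$,*

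$$\Big|\sum_\tau b(\tau)\Psi(\tau)\Big|\le n^{v/10}\,M(\Gamma,\beta)\,\|b\|_2.$$

**Proof.** *Truncation.* List the factors of $h(e)$ in a fixed order. Their partial products form a martingale of mean 1, both given $\xi$ and given $\eta$. Call $e$ *heavy* if a partial product exceeds $n^{1/100}$, and let $\tilde h(e)$ be the product stopped at the first such time. Then $\tilde h(e)$ has mean 1 under either conditioning, is at most $2n^{1/100}$, and equals $h(e)$ unless $e$ is heavy.

In Case A no placement is heavy. In Case B, the conditional mean of $h(e)^{1000}$ is at most $\cosh(1000k\theta)^{2d}\le n$. By Doob's inequality, $e$ is heavy with conditional probability at most $n^{-9}$.

If the heavy placements cover more than $80d$ vertices, we can list $40d$ of them so that each has a vertex not used earlier. Condition on everything except the variables at that new vertex, working from the end of the list. This shows that a given list is entirely heavy with probability at most $n^{-360d}$. So the heavy placements cover at most $80d$ vertices, except with probability $n^{-280d}$.

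Now fix a set $H$ of at most $80d$ vertices outside $\Gamma\cup\beta$. Define $\Psi^H$ like $\Psi$, using $h(e)$ if both vertices of $e$ lie in $H$ and $\tilde h(e)$ otherwise. Define $M^H\le M$ by restricting $\Pi$ to placements inside $H$. Condition on the variables joining $H$ to $\Gamma\cup\beta$, which determine $M^H$. Let $X=\sum_\tau b(\tau)\Psi^H(\tau)$.

*Moments.* Choose an even $\ell$ with $7000d\le\ell v\le7002d$. For $|\tau'|\le v$, the norm $\|W(\tau')\|_\ell$ is at most $L^{v^2/2}$ in Case A and $\exp(\ell\theta^2v^2/4)$ in Case B. Both are at most $n^{v/100}$. Thus

$$\|\Psi^H(\tau)\|_\ell\le B:=(4n^{1/50})^vM^H.$$

The product $\Psi^H(\tau_1)\cdots\Psi^H(\tau_\ell)$ has mean zero if some vertex outside $H$ occurs in exactly one $\tau_a$. To see this, let $e\in\tau_a$ contain that vertex, and integrate over all variables at the vertex. The other factors do not involve these variables. In $\Psi^H(\tau_a)$, the term for $\tau'\ni e$ equals the term for $\tau'\setminus\{e\}$ multiplied by

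$$-\tilde h(e)\prod_{e'\in\tau'\setminus\{e\}}w(e,e').$$

This multiplier has mean $-1$, so the terms cancel in pairs. In all other cases, Hölder's inequality bounds the mean of the product by $B^\ell$ in absolute value.

Order each $\tau_a$ by facility. Classify the remaining tuples $(\tau_1,\dots,\tau_\ell)$ by the pattern of equalities among their $\ell v$ facilities and among their $\ell v$ locations. There are at most $(\ell v)^{2\ell v}$ patterns. For one pattern, we sum $\prod_a|b(\tau_a)|$ over the values of its distinct vertices. A vertex occurring only once must lie in $H$, so we attach a factor $1_H$ to it.

Every summation index now occurs in at least two factors. The sum is therefore at most the product of the Euclidean norms of the factors. This case of Finner's inequality [14] follows by applying Cauchy–Schwarz to one index at a time. The sum is thus at most $(80d)^{\ell v}\|b\|_2^\ell$, and

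$$\|X\|_\ell\le B\,(\ell v)^{2v}(80d)^v\|b\|_2\le n^{v/20}M^H\|b\|_2.$$

By Markov's inequality, $|X|\le n^{v/10}M^H\|b\|_2$ except with probability $n^{-350d}$. There are at most $n^{81d}$ sets $H$. If $H$ contains the vertices of all heavy placements, then $\Psi^H=\Psi$. A union bound completes the proof. □

### A.3. Proof of Proposition 2

Apply Lemma 1 to each given function, and add the uniform pieces with $|\sigma|\le2$. This produces at most $n^{241d}$ pieces, none of which depends on the instance. We work on the event of Lemma 3.

Fix a piece $(\sigma,P)$, and let $\sigma_\Gamma$ consist of the placements of $\sigma$ compatible with $\Gamma$. Split each matching in the inner sum of (10) as $\alpha\cup\tau$, with $\alpha\subseteq\sigma$ and $\tau\cap\sigma=\emptyset$. Under $P$ we have $\rho^{|\alpha|}y_\alpha=\lambda^{|\alpha|}$. Also,

$$\Phi_\Gamma(\alpha\cup\tau)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\,W_\Gamma(\beta)\,\Psi(\tau),$$

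with $\Psi$ formed from $\Gamma$ and $\beta$. Consequently,

$$E_P\nu=\sum_{|\Gamma|\le d}n^{-4|\Gamma|}\sum_{\beta\subseteq\sigma_\Gamma,\ |\beta|\le d}W_\Gamma(\beta)\sum_\tau\kappa(\tau)\,\rho^{|\tau|}(E_Py_\tau)\,\Psi(\tau). \tag{12}$$

Here $\tau$ is compatible with $\Gamma\cup\beta$ and satisfies $\tau\cap\sigma=\emptyset$ and $|\tau|\le d-|\beta|$. The coefficient is

$$\kappa(\tau)=\sum_{\beta\subseteq\alpha\subseteq\sigma_{\Gamma\cup\tau},\ |\alpha|\le d-|\tau|}(-1)^{|\alpha\setminus\beta|}\lambda^{|\alpha|}.$$

It does not depend on the instance, and $|\kappa(\tau)|\le2^{|\sigma|}$.

Apply Lemma 4 to every piece and every $\Gamma$, $\beta$ and $v\ge1$. There are at most $n^{245d}$ applications, so all succeed except with probability $n^{-15d}$. By Lemma 2, the terms with $|\tau|=v$ in the innermost sum of (12) then total at most

$$n^{-v/10}\,M(\Gamma,\beta)\max_{|\tau|=v}|\kappa(\tau)| \tag{13}$$

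in absolute value. This also holds for $v=0$.

We have $\sum_\Gamma n^{-4|\Gamma|}\le2$, and there are at most $2^{|\sigma|}$ sets $\beta$. So by Lemma 3, the terms with $|\tau|=v$ contribute at most $n^{6\epsilon d-v/10}$ in absolute value to (12). In particular,

$$|E_P\nu|\le n^{d/1000}\quad\text{for every piece.} \tag{14}$$

Now suppose $|\sigma|\le d/2$. The terms with $v>d/2$ contribute at most $n^{-d/25}$. For $v\le d/2$, the restriction on $|\alpha|$ is vacuous. Put

$$q_\Gamma(\beta)=\lambda^{|\beta|}(1-\lambda)^{|\sigma_\Gamma|-|\beta|},\qquad\omega(\Gamma,\beta)=n^{-4|\Gamma|}q_\Gamma(\beta)W_\Gamma(\beta).$$

A matching of size $v$ shares vertices with at most $2v$ placements of $\sigma$, and $1-\lambda\ge n^{-1/200}$. Therefore

$$0\le\kappa(\tau)=q_{\Gamma\cup\tau}(\beta)\le n^{v/100}q_\Gamma(\beta).$$

The terms with $v=0$ sum to

$$\Omega=\sum_{|\Gamma|\le d}\ \sum_{\beta\subseteq\sigma_\Gamma}\omega(\Gamma,\beta)\ge0.$$

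By (13), those with $1\le v\le d/2$ total at most $2n^{-0.09}\sum_{|\Gamma|\le d}\sum_\beta\omega(\Gamma,\beta)M(\Gamma,\beta)$ in absolute value.

Let $\Pi$ attain $M(\Gamma,\beta)$. Then $\beta\subseteq\sigma_{\Gamma\cup\Pi}$ and $q_{\Gamma\cup\Pi}(\beta)\ge q_\Gamma(\beta)$. So Lemma 3(ii) gives

$$\omega(\Gamma,\beta)M(\Gamma,\beta)\le n^{-2|\Pi|}\,\omega(\Gamma\cup\Pi,\beta).$$

A given union $\Gamma\cup\Pi$ arises from at most $(2d)^j$ pairs with $|\Pi|=j$. Hence

$$\sum_{|\Gamma|\le d}\sum_\beta\omega M\le2\sum_{|\Gamma|\le2d}\sum_\beta\omega.$$

Since $\sum_\beta q_\Gamma(\beta)=1$, Lemma 3(i) gives

$$\sum_{|\Gamma|=j}\sum_\beta\omega(\Gamma,\beta)\le n^{-2j+\epsilon(j+|\sigma|)}\qquad(j\le2d). \tag{15}$$

The values $j>d$ thus contribute at most $n^{-d}$. We conclude that

$$|E_P\nu-\Omega|\le n^{-1/15}\,\Omega+n^{-d/30}\qquad\text{whenever }|\sigma|\le d/2. \tag{16}$$

For $|\sigma|\le2$, (15) shows that the nonempty $\Gamma$ contribute $O(1/n)$ to $\Omega$. The empty $\Gamma$ contributes 1 if $\sigma=\emptyset$, and $1+\lambda^2(w(e,e')-1)$ if $\sigma=\{e,e'\}$. Since $w\le\max\{2,n^\epsilon\}$, (16) proves (8).

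Finally, $\sum_{|\tau|=v}|y_\tau|\le(2n)^v$, so (10) and Lemma 3(i) give $|\nu|\le n^{2d}$ everywhere. Decompose a given $g$ by Lemma 1. Use (16) for the pieces with $|\sigma|\le d/2$, (14) for the other pieces, and the bound on $|\nu|$ for $g_0$. This gives

$$E[\nu g]\ge-n^{-d/30}-n^{-d/80+d/1000}-n^{-d}\ge-n^{-d/100},$$

which is (7). □

## References

[1] W. Adams, M. Guignard, P. Hahn and W. Hightower, "A level-2 reformulation-linearization technique bound for the quadratic assignment problem", *European Journal of Operational Research* **180**, 983–996 (2007).

[2] W. Adams and T. Johnson, "Improved linear programming-based lower bounds for the quadratic assignment problem", *DIMACS Series in Discrete Mathematics and Theoretical Computer Science* **16**, 43–75 (1994).

[3] S. Arora, A. Frieze and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems", *Mathematical Programming* **92**, 1–36 (2002).

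[4] A. Assad and W. Xu, "On lower bounds for a class of quadratic 0, 1 programs", *Operations Research Letters* **4**, 175–180 (1985).

[5] P. Aurora and H. Tiwary, "On the complexity of some facet-defining inequalities of the QAP-polytope", arXiv:2010.06401 (2020).

[6] J.-B. Baillon and R. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$", in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 51–81 (1996).

[7] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem", *SIAM Journal on Computing* **48**, 687–735 (2019).

[8] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs", arXiv:1911.02911 (2019).

[9] R. Burkard and U. Fincke, "Probabilistic asymptotic properties of some combinatorial optimization problems", *Discrete Applied Mathematics* **12**, 21–29 (1985).

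[10] S. Chan, J. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations", *Journal of the ACM* **63** (2016).

[11] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation", arXiv preprint (2022).

[12] M. Dyer, A. Frieze and C. McDiarmid, "On linear programs with random costs", *Mathematical Programming* **35**, 3–16 (1986).

[13] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone", *Mathematics of Operations Research* **46** (2021).

[14] H. Finner, "A generalization of Hölder's inequality and some probability inequalities", *Annals of Probability* **20**, 1893–1901 (1992).

[15] A. Frieze and J. Yadegar, "On the quadratic assignment problem", *Discrete Applied Mathematics* **5**, 89–98 (1983).

[16] M. Ghosh, "Random harmonics and LP integrality gaps for polynomial optimization on the sphere", arXiv:2611.08836 (2026).

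[17] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas", *SIAM Journal on Computing* **45**, 1835–1869 (2016).

[18] P. Keevash and N. Lifshitz, "Sharp hypercontractivity for symmetric groups and its applications", arXiv preprint (2023).

[19] P. Kothari and A. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs", arXiv:2612.02300 (2026).

[20] P. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs", arXiv:1610.02704 (2016).

[21] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems", *Advances in Mathematics* **445** (2024).

[22] Y. Li, P. Pardalos, K. Ramakrishnan and M. Resende, "Lower bounds for the quadratic assignment problem", *Annals of Operations Research* **50**, 387–410 (1994).

[23] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578 (2026).

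[24] M. Puterman, *Markov Decision Processes*, Wiley, New York, 1994.

[25] R. Sotirov and Z. Verchère, "The quadratic minimum spanning tree problem: lower bounds via extended formulations", arXiv:2102.10647 (2021).

[26] E. Taillard, "Robust taboo search for the quadratic assignment problem", *Parallel Computing* **17**, 443–455 (1991).

[27] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* **43**, 441–466 (1991).

[28] Y. Yoshida and Y. Zhou, "Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems", *Proceedings of ITCS* (2014).
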